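# Optimal Convergence Exponents for Linearly Coupled Systems of Convex Functions and Monotone Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study systems in which finitely many independent maximal monotone operators, some of them subdifferentials, are coupled by fixed linear equations with real coefficients. Each operator is accessed through its resolvent, with a fixed or a freely chosen parameter. The Hilbert space is infinite-dimensional, and a solution is assumed to exist in the unit ball. For every such system, we prove that the best worst-case residual of deterministic methods after $n$ evaluations either decays at least geometrically or equals $n^{-\kappa}$ up to a logarithmic factor. The exponent $\kappa$ is rational and is given by a finite-dimensional formula. It follows that subdifferential structure can at most double the exponent, and does not change it when the resolvent parameter is free. For the system of generalized equilibrium problems in inclusion form, with data derived from convex functions, the exponent is $2$, $4/3$, $1$ or $0$ according to the step sizes.

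**Keywords :** generalized mixed equilibrium problems; proximal mappings; monotone operators; $K$-mappings; oracle complexity; acceleration.

**2010 Mathematics Subject Classification :** 47H05; 47J25; 49J40; 90C60.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, and operators are identified with their graphs. The *resolvent* of a maximal monotone operator $A$ with parameter $r>0$ is $J_{rA}=(I+rA)^{-1}$. A *subdifferential* always means the subdifferential of a proper lower semicontinuous convex function. Its resolvents are called *proximal mappings*. A mapping $F:H\to H$ is *$\zeta$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2$ for all $x,y$.

The generalized mixed equilibrium problem of Peng and Yao [2] asks for a point $x$ of a closed convex set $C$ such that
$$\Phi(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
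Under the usual assumptions [1, Lemma 2.6], this is an inclusion $0\in Bx+Fx$ with $B$ maximal monotone. When $\Phi\equiv0$, the operator $B$ is a subdifferential.

The system of generalized equilibrium problems considered by Jeong [3] extends a system of variational inequalities of Ceng, Wang and Yao [4]. In inclusion form, it is the fixed point problem for
$$\Gamma=J_{\mu_1B_1}(I-\mu_1F_1)J_{\mu_2B_2}(I-\mu_2F_2),\tag{1.2}$$
where $F_i$ is $\zeta_i$-inverse strongly monotone. A related construction is the $K$-mapping of Kangtunyakarn and Suantai [5],
$$K=\big((1-\lambda_N)I+\lambda_NT_N\big)\cdots\big((1-\lambda_1)I+\lambda_1T_1\big).\tag{1.3}$$

In 2015, Rodjanadid [1] combined these ingredients in a hybrid method for a common solution of (1.1), (1.2) and finitely many fixed point problems. The convergence theorem there gives no rate. It also treats $\varphi$ and $\Phi$ alike, and it keeps the resolvent parameters in a bounded range. This raises three questions. How fast can such a combination of problems be solved? How much easier is a convex function than a monotone bifunction? What is gained by varying the resolvent parameter?

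Answers are known for particular problems. For one nonexpansive mapping, the optimal residual has order $1/n$; see Lieder [6], Park and Ryu [7], and, for higher-order information, Jang and Ryu [8]. For one smooth convex function, the optimal gradient norm has order $1/n^2$ [9, 10, 11]. Acceleration extends to proximal steps [12] and to the gradient part of a sum of a gradient and a monotone operator [13, 14]. Woodworth and Srebro [15] proved tight bounds for finite sums with proximal access. Semidefinite programming is used to analyse and design methods within prescribed families [16, 17, 18]. We know of no published result that gives the optimal rate, among all deterministic methods, for an arbitrary coupling of convex functions and monotone operators.

In this paper, we fix a subspace $L\subset\mathbb R^m\times\mathbb R^m$ and let $L_H\subset H^m\times H^m$ be defined by the same linear equations. We consider the problem
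$$\text{find }(x,g)\in L_H\text{ such that }g_i\in A_ix_i,\qquad i=1,\dots,m.\tag{1.4}$$
It contains the problems above, and it may be overdetermined or underdetermined. Theorem 3.1 determines the optimal exponent of (1.4) for every $L$, every choice of the operators that are subdifferentials, and every choice of the resolvent parameters that are free. It concerns deterministic methods in infinite dimension, for instances that have a solution in the unit ball.

One consequence is that fixed points of compositions of proximal mappings can be approximated with residual $O(\log^2n/n^2)$. This includes cycles of three or more projections, although these have no variational characterization [19].

For (1.2), put $\theta_i=\mu_i/\zeta_i$, and suppose that the $F_i$ are gradients and the $B_i$ are subdifferentials. The optimal residual is then as follows, up to logarithmic factors.

| Step sizes | Optimal residual |
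|---|---|
| $\theta_1+\theta_2<4$ | $n^{-2}$ |
| $\theta_1+\theta_2=4,\ \theta_1\ne\theta_2$ | $n^{-4/3}$ |
| $\theta_1=\theta_2=2$ | $n^{-1}$ |
| $\theta_1+\theta_2>4$ | bounded away from $0$ |

Several ideas in the proofs come from earlier work. The use of one matrix inequality for a system and another for its adjoint comes from gain-scheduled control [20]. The averaging in Step 3 of our proof is the device of accelerated methods [12, 13]. Banded operators and adaptive choices of basis are classical in lower bounds [9], and convex interpolation was used for that purpose by Drori and Taylor [21]. Quadratic forms like the one in Corollary 3.3 occur in the study of over-relaxed compositions [22].

## 2 Preliminaries

An *evaluation* of $A_i$ at $h\in H$ with parameter $r$ returns the pair $(x,g)\in A_i$ with $x+rg=h$. Each index $i$ has one of three *types* $k_i$:

- $k_i=1$: $A_i$ is any maximal monotone operator, and only $r=1$ is permitted;
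- $k_i=2$: $A_i$ is any subdifferential, and only $r=1$ is permitted;
- $k_i=\infty$: $A_i$ is any maximal monotone operator, and every $r>0$ is permitted.

The operators range independently over these classes.

A *method* is an arbitrary deterministic rule that knows $L$, the types and $n$. It makes at most $n$ evaluations adaptively and outputs one returned pair $(x_i,g_i)$ for each $i$. Its *residual* is $\operatorname{dist}((x,g),L_H)$. Let $E_n$ be the infimum, over methods, of the worst residual on instances of (1.4) having a solution with $\|(x,g)\|\le1$. Changing this radius multiplies $E_n$ by the same factor.

The *adjoint* of $L$ is
$$L^*=\{(a^*,b^*):\langle a^*,b\rangle=\langle b^*,a\rangle\ \text{ for all }(a,b)\in L\}.$$
For $0\le\delta<1$ and $w=(a,b)\in H^m\times H^m$, put
$$\sigma_i^\delta(w)=\langle a_i,b_i\rangle+2\delta\|a_i\|\|b_i\|+\delta^{k_i}\big(\|a_i\|^2+\|b_i\|^2\big),$$
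where $\delta^\infty=0$. We call $w$ *$\delta$-admissible* if $\|w\|\le1$ and $\sigma_i^\delta(w)\ge0$ for all $i$. Define $\omega(\delta)\ge0$ by
$$\omega(\delta)^2=\max\Big\{\sigma_i^\delta(w)\,\sigma_i^\delta(w^*)+\delta^2\big(\|a_i\|^2\|b_i^*\|^2+\|b_i\|^2\|a_i^*\|^2\big)\Big\}.\tag{2.1}$$
The maximum is over $i$ and over $\delta$-admissible $w=(a,b)\in L_{\ell^2}$ and $w^*=(a^*,b^*)\in L^*_{\ell^2}$. Only Gram matrices matter, so $\ell^2$ may be replaced by $\mathbb R^{2m}$. The function $\omega$ is nondecreasing.

**Lemma 2.1** ([23]).

1. *Every monotone set is contained in a maximal monotone operator.*
2. *If $A$ is maximal monotone and $r>0$, then $x+rg\mapsto x-rg$, for $(x,g)\in A$, is a nonexpansive mapping defined on all of $H$. The resolvents are exactly the firmly nonexpansive mappings of $H$.*
3. *The inverse of $\partial f$ is $\partial f^*$, where $f^*$ is the conjugate of $f$.*
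4. *$F$ is $\zeta$-inverse strongly monotone if and only if $I-\zeta F=J_A$ for a maximal monotone $A$. In that case, $F$ is the gradient of a convex function if and only if $A$ is a subdifferential.*

Replacing $A_i$ by its inverse exchanges $a_i$ and $b_i$ in $L$, and replaces $(a_i^*,b_i^*)$ by $(-b_i^*,-a_i^*)$ in $L^*$. This changes neither $E_n$ nor $\omega$.

**Lemma 2.2** ([24]). *Sets defined by first-order formulas in semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic to $c\delta^\kappa$ as $\delta\to0$, with $c\ne0$ and $\kappa\in\mathbb Q$.*

Hence either $\omega(\delta)\sim c\delta^\kappa$ with $\kappa\ge0$ rational, or $\omega$ vanishes near $0$, in which case we put $\kappa=\infty$. We call $\kappa$ the *exponent* of the system.

A quadratic form in real variables extends to vector variables when products are replaced by inner products. An inequality between forms on $L$ remains true on $L_H$, by expansion in an orthonormal basis.

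**Lemma 2.3.** *Let $\mathcal F$ be a family of quadratic forms. Suppose that every unit vector of $L_{\ell^2}$ makes some member of $\mathcal F$ negative. Then a finite nonnegative combination of members of $\mathcal F$ is negative definite on $L$. Any finitely many prescribed members may be given positive coefficients.*

*Proof.* The Gram matrices of these unit vectors form a compact convex set, on which each form is linear. By compactness, a finite subfamily satisfies the hypothesis. The minimax theorem gives a convex combination that is negative on the whole set. Small changes of the coefficients preserve this property. □

For $t>0$, put
$$s_{i,t}(w)=\langle a_i,b_i\rangle+\delta\big(t\|a_i\|^2+t^{-1}\|b_i\|^2\big).$$
Let $I_i=\{1\}$, $[\delta,1/\delta]$ or $(0,\infty)$ according as $k_i=1$, $2$ or $\infty$. Taking $t\in I_i$ as close as possible to $\|b_i\|/\|a_i\|$ shows that
$$\inf_{t\in I_i}s_{i,t}(w)\le\sigma_i^\delta(w).\tag{2.2}$$

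**Lemma 2.4.** *Let $0<\delta\le1/4$ and $\varepsilon>\sqrt{3m}\,\omega(2\delta)$. There are $\rho_i,\alpha_i>0$ and $t_i,t_i'\in I_i$ such that*
$$\sum_i\rho_is_{i,t_i}(w)<\varepsilon^2\|w\|^2\quad\text{on }L^*\setminus\{0\},\tag{2.3}$$
$$\sum_i\big(\alpha_is_{i,t_i'}(w)+\rho_i^{-1}s_{i,t_i}(w)\big)<4m\|w\|^2\quad\text{on }L\setminus\{0\}.\tag{2.4}$$

*Proof.* Let $S_i,X_i,Y_i$ be the maxima of $\sigma_i^\delta(w)$, $\|a_i\|^2$, $\|b_i\|^2$ over $\delta$-admissible $w\in L_{\ell^2}$. Put
$$\hat S_i=S_i+2\delta\sqrt{X_iY_i}+\delta^{k_i}(X_i+Y_i).$$
Take the orthogonal sum of three maximizers and divide it by $\sqrt3$. By the Cauchy–Schwarz inequality, each $\sigma_j^\delta$ is superadditive under orthogonal sums. The resulting vector is therefore admissible, and it satisfies
$$\sigma_i^{2\delta}\ge\hat S_i/3,\qquad\|a_i\|^2\ge X_i/3,\qquad\|b_i\|^2\ge Y_i/3.$$
Thus every $\delta$-admissible $w^*\in L^*_{\ell^2}$ satisfies
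$$\hat S_i\sigma_i^\delta(w^*)+\delta^2\big(Y_i\|a_i^*\|^2+X_i\|b_i^*\|^2\big)\le3\omega(2\delta)^2.$$

By (2.2), Lemma 2.3 applies on $L^*$ to the forms $s_{i,t}$, $t\in I_i$, together with the forms
$$\sum_i\Big(\hat S_is_{i,\tau_i}(w)+\delta^2\big(Y_i\|a_i\|^2+X_i\|b_i\|^2\big)\Big)-\varepsilon^2\|w\|^2,\qquad\tau_i\in I_i.$$
Normalize the total coefficient of the latter forms to be $1$. Since $s_{i,t}$ is convex in $t$, we may replace the parameters belonging to index $i$ by their weighted mean $\bar t_i\in I_i$. We obtain $\rho_i>\hat S_i$ such that
$$\sum_i\Big(\rho_is_{i,\bar t_i}(w)+\delta^2\big(Y_i\|a_i\|^2+X_i\|b_i\|^2\big)\Big)<\varepsilon^2\|w\|^2\quad\text{on }L^*\setminus\{0\}.\tag{2.5}$$

The interval $\{t>0:\delta tX_i\le\rho_i,\ \delta Y_i/t\le\rho_i\}$ is nonempty, because $\delta^2X_iY_i\le\rho_i^2$. Let $t_i$ be its point nearest to $\bar t_i$. Then
$$t_i=\bar t_i,\qquad\text{or}\quad t_i=\delta Y_i/\rho_i>\bar t_i,\qquad\text{or}\quad t_i=\rho_i/(\delta X_i)<\bar t_i.$$
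In each case $t_i\in I_i$, since $\delta^{k_i}(X_i+Y_i)\le\rho_i$. In each case $\rho_is_{i,t_i}$ is at most the $i$th summand of (2.5). This proves (2.3).

For $\delta$-admissible $w\in L_{\ell^2}$ we now have $s_{i,t_i}(w)\le S_i+2\rho_i\le3\rho_i$. So Lemma 2.3 applies on $L$ to the forms $s_{i,t}$, $t\in I_i$, and the form $\sum_i\rho_i^{-1}s_{i,t_i}-4m\|\cdot\|^2$. Averaging the parameters as before gives (2.4). □

We next prepare the lower bound. Let $R$ be a Euclidean space. A real matrix Laurent polynomial $M(z)=\sum_{|l|\le d}M_lz^l$ acts on $\ell^2(\mathbb Z;R)$ by
$$(Mx)_j=\sum_lM_lx_{j+l}.$$
We say that $M$ has *width* at most $d$. Its adjoint has symbol $M(1/z)^{\mathsf T}$.

For $0<q<1$, put
$$U(z)=\frac1{1+q^2}\begin{pmatrix}q(z+z^{-1})&q^2z-z^{-1}\\ z-q^2z^{-1}&q(z+z^{-1})\end{pmatrix}.$$
Direct calculation gives
$$U(1/z)^{\mathsf T}U(z)=I,\qquad U(q)=\begin{pmatrix}1&q-q^{-1}\\0&1\end{pmatrix},\qquad U_{21}'(q)=\frac2{1+q^2}.\tag{2.6}$$

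**Lemma 2.5.** *Let $0<\delta\le1/8$, $q=e^{-16\delta}$, $k\in\{1,2,\infty\}$ and $\dim R\ge2$. Suppose that $a,b\in R$ satisfy*
$$\sigma:=\langle a,b\rangle+2\delta\|a\|\|b\|+\delta^k(\|a\|^2+\|b\|^2)\ge0.$$
*Then there are a linear maximal monotone operator $\mathcal B$ on $\ell^2(\mathbb Z;R)$ and a number $\mu\ge0$ with the following properties.*

1. *The resolvents permitted for type $k$ have width at most $3$. They are self-adjoint if $k\ne1$.*
2. *The resolvent $J=J_{\mathcal B}$ satisfies $J(q)(a+b)=a$.*
3. *We have $\mu\max\{\|a\|^2,\|b\|^2\}\ge\sigma/2$. All $(\xi,\eta)\in\mathcal B$ satisfy $\langle\xi,\eta\rangle\ge\mu\|\xi\|^2$ if $\|a\|\ge\|b\|$, and $\langle\xi,\eta\rangle\ge\mu\|\eta\|^2$ otherwise.*

*The lemma also holds with $J(q)^{\mathsf T}$ in place of $J(q)$.*

*Proof.* If $a=b=0$, take $\mathcal B=0$ and $\mu=0$. If $\|b\|>\|a\|$, invert the operator constructed for $(b,a)$. We may thus assume $\|b\|\le\|a\|=1$. Write $a=e_1$ and $b=\beta_1e_1+\beta_2e_2$, with $e_1,e_2$ orthonormal and $\beta_2\ge0$.

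Put $\psi(z)=U_{11}(z)e_1+U_{21}(z)e_2$ and $P(z)=\psi(z)\psi(1/z)^{\mathsf T}$. By (2.6), $P$ is an orthogonal projection of $\ell^2(\mathbb Z;R)$. Moreover,
$$\psi(q)=e_1,\qquad\psi(1/q)=e_1+(q^{-1}-q)e_2.$$
Let $\chi(z)$ be $(1+z^{-1})/2$, $(2+z+z^{-1})/4$ or $1$ according as $k=1$, $2$ or $\infty$. Then $|2\chi-1|\le1$ on the unit circle, so $\chi P$ is firmly nonexpansive. Also $\chi(q)\ge1+8\delta^k$. Define
$$1+\mu=\chi(q)\big(1+\beta_1+(q^{-1}-q)\beta_2\big).$$

We have $0\le\sigma\le\beta_1+2\delta|\beta_1|+2\delta\beta_2+2\delta^k$. For either sign of $\beta_1$, this gives $\sigma/2\le\beta_1+4\delta\beta_2+4\delta^k$. Hence
$$1+\mu\ge(1+8\delta^k)(1-4\delta^k+\sigma/2)\ge1+\sigma/2.$$

Take $J=\chi P/(1+\mu)$ and $\mathcal B=J^{-1}-I$. Property 2 holds by the choice of $\mu$. Property 3 follows from $\langle Jh,h\rangle\ge(1+\mu)\|Jh\|^2$. Property 1 is clear for $r=1$, and for $k=\infty$ we have $J_{r\mathcal B}=P/(1+r\mu)$. For the last assertion, use the projection with symbol $P(z)^{\mathsf T}$. □

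## 3 Main Results

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space. Let $L\subset\mathbb R^m\times\mathbb R^m$ be a subspace, let $k_1,\dots,k_m\in\{1,2,\infty\}$, and let $\kappa$ be the exponent defined by (2.1). There are constants $c,C>0$, depending only on $L$ and the types, such that for all sufficiently large $n$:*

*(i) if $\kappa<\infty$, then*
$$c\,n^{-\kappa}\le E_n\le C\Big(\frac{\log n}{n}\Big)^{\kappa};$$

*(ii) if $\kappa=\infty$, then $E_n\le Ce^{-cn}$.*

*The lower bound remains true if the operators of type $\infty$ are required to be subdifferentials.*

*Proof.* Steps 1–4 prove the upper bounds, and Steps 5–7 prove the lower bound.

**Step 1.** We construct an auxiliary linear coupling.

Take $\delta,\varepsilon$ and the parameters of Lemma 2.4, and put
$$Q=\sum_i\rho_i^{-1}s_{i,t_i},\qquad Q'=\sum_i\alpha_is_{i,t_i'}.$$
Both forms have $m$ positive and $m$ negative eigenvalues. We identify forms with their matrices. Let $\Pi$ be the orthogonal projection onto $L^\perp=\{(b^*,-a^*):(a^*,b^*)\in L^*\}$. Inverting the $2\times2$ blocks of $Q$ and using (2.3), we get, for $0\ne y=(b^*,-a^*)\in L^\perp$,
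$$\langle y,Q^{-1}y\rangle=-\frac{\sum_i\rho_is_{i,t_i}(a^*,b^*)}{1/4-\delta^2}>-6\varepsilon^2\|y\|^2.\tag{3.1}$$

Suppose that $(Q+\tau\Pi)w=0$ with $0<\tau\le1/(6\varepsilon^2)$. Then $y=Qw=-\tau\Pi w$ lies in $L^\perp$, and $\langle y,Q^{-1}y\rangle=-\|y\|^2/\tau$. By (3.1), $y=0$, so $w=0$. No eigenvalue therefore crosses zero as $\tau$ increases, and $Q+\Pi/(6\varepsilon^2)$ has the same signature as $Q$.

On $L\times\mathbb R^{2m}\times\mathbb R^{2m}$, consider
$$\Psi(p,w',w)=Q'(w'-p)+Q(w-p)+\frac{\|\Pi w\|^2}{6\varepsilon^2}-4m\|p\|^2.$$
In the variables $p$, $w'-p$, $w-p$, this is a nondegenerate form with $\dim L+2m$ negative eigenvalues. By (2.4), it is negative definite on $L\times\{0\}\times\{0\}$. Extend that subspace to a maximal negative definite subspace. The extension has the form $L\times\mathcal N$ with $\dim\mathcal N=2m$, and
$$\Psi\le0\quad\text{on }L_H\times\mathcal N_H.\tag{3.2}$$

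**Step 2.** We show that the auxiliary problem has a unique solution, and that its residual is small.

The vector $(w',w)$ consists of $2m$ pairs $(a,b)$, two for each operator. Each pair enters $Q'(w')+Q(w)$ through a term $\gamma s_{i,t}$ with $\gamma>0$. For that pair, introduce the coordinates
$$u=\sqrt{\gamma/t}\,(ta+b),\qquad v=\sqrt{\gamma/t}\,(ta-b).$$
They satisfy
$$\|u\|^2-\|v\|^2=4\gamma\langle a,b\rangle,\qquad4\gamma s_{i,t}=(1+2\delta)\|u\|^2-(1-2\delta)\|v\|^2.\tag{3.3}$$
Collect these coordinates in vectors $\mathbf u,\mathbf v$.

Taking $p=0$ in (3.2) shows that $\|\mathbf u\|^2\le(1-\delta)\|\mathbf v\|^2$ on $\mathcal N$. Since $\dim\mathcal N=2m$, the subspace $\mathcal N$ is given by an equation $\mathbf u=M\mathbf v$ with $\|M\|^2\le1-\delta$.

By Lemma 2.1, the requirement that each pair belong to its operator reads $\mathbf v=\mathcal R\mathbf u$, with $\mathcal R$ nonexpansive. The contraction principle gives a unique $(\bar w',\bar w)\in\mathcal N_H$ that meets this requirement.

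Let $p$ be a solution of (1.4) with $\|p\|\le1$. By monotonicity, $Q'(\bar w'-p)\ge0$ and $Q(\bar w-p)\ge0$. So (3.2) yields
$$\operatorname{dist}(\bar w,L_H)\le\sqrt{24m}\,\varepsilon.\tag{3.4}$$

**Step 3.** We approximate $\bar w$ using only permitted evaluations.

Initialize each pair by $(a_0,b_0)=(x_0,g_0)$, the result of evaluating its operator at $0$ with $r=1$. In this step, subscripts count iterations. For $j\ge1$, put $\mathbf u_j=M\mathbf v_{j-1}$. For each of the $2m$ pairs, we compute $(a_j,b_j)$ with the prescribed coordinate $u_j$, and this determines $v_j$.

For types $1$ and $\infty$, let $(a_j,b_j)=(x_j,g_j)$ be the point of the operator with coordinate $u_j$. This takes one evaluation with the permitted parameter $r=1/t$.

For type $2$, with operator $\partial f$ and $\delta\le t\le1$, use
$$\begin{cases}(x_j,g_j)\in\partial f,\qquad x_j+g_j=(1-t)x_{j-1}+\sqrt{t/\gamma}\,u_j,\\[2pt] a_j=\big(x_j-(1-t)x_{j-1}\big)/t,\qquad b_j=g_j.\end{cases}\tag{3.5}$$
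This takes one evaluation with $r=1$. Let $(\bar x,\bar g)$ be the corresponding pair of the auxiliary solution, and put
$$D_j=f(x_j)-f(\bar x)-\langle\bar g,x_j-\bar x\rangle\ge0.$$
The subgradient inequality at $x_j$, tested at $x_{j-1}$ and at $\bar x$, gives
$$t\langle a_j-\bar x,b_j-\bar g\rangle\ge D_j-(1-t)D_{j-1}.\tag{3.6}$$
If $1<t\le1/\delta$, do the same with the two members of the pair exchanged, with $f^*$ in place of $f$, and with $1/t$ in place of $t$. This leaves $u$ unchanged. We keep this convention in the rest of the step.

Define
$$\mathcal V_j=\|\mathbf v_j-\bar{\mathbf v}\|^2+\sum\frac{4\gamma}{t}D_j,$$
where the sum is over the pairs of type $2$. Use (3.3), together with (3.6) for these pairs and monotonicity for the others. Since $t\ge\delta$, we obtain
$$\mathcal V_j\le\|\mathbf u_j-\bar{\mathbf u}\|^2+\sum\frac{4\gamma}t(1-t)D_{j-1}\le(1-\delta)\mathcal V_{j-1}.$$

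Let $\Lambda$ bound $1/\delta$ and all the numbers $\gamma^{\pm1},t^{\pm1}$. The initial pairs are bounded by an absolute constant, by Lemma 2.1 and $\|p\|\le1$. Let $\mathbf u^p,\mathbf v^p$ be the coordinates of $(p,p)$. Then $\|\bar{\mathbf v}-\mathbf v^p\|\le\|M\bar{\mathbf v}-\mathbf u^p\|$, so
$$\|\bar{\mathbf v}\|\le2(\|\mathbf u^p\|+\|\mathbf v^p\|)/\delta.$$
Also $D_0\le\langle g_0-\bar g,x_0-\bar x\rangle$. Thus $\mathcal V_0$ is bounded by a fixed polynomial in $\Lambda$. It follows that
$$\|a_j-\bar x\|+\|b_j-\bar g\|\le G(1-\delta/2)^j,\qquad G=C\Lambda^C,$$
where $C$ depends only on $m$.

In (3.5) we have $x_j-\bar x=(1-t)(x_{j-1}-\bar x)+t(a_j-\bar x)$. Induction gives $\|x_j-\bar x\|\le2G(1-\delta/2)^j$. We output the pairs $(x_j,g_j)$ that correspond to $\bar w$. By (3.4),
$$E_{(2j+1)m}\le\sqrt{24m}\,\varepsilon+C\Lambda^C(1-\delta/2)^j.\tag{3.7}$$

**Step 4.** We choose the parameters.

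If $\kappa<\infty$, put $\varepsilon=2\sqrt m\,\omega(2\delta)$. The conclusions of Lemma 2.4 are semialgebraic conditions. By Lemma 2.2, the parameters can be selected so that $\Lambda\le\delta^{-C_1}$ for small $\delta$. Take $\delta=C_2\log n/n$ with $C_2$ large, and take the largest $j$ with $(2j+1)m\le n$. Then (3.7) gives the upper bound in (i).

If $\kappa=\infty$, fix $\delta\le1/4$ with $\omega(2\delta)=0$. Every $\varepsilon>0$ is now allowed, and Lemma 2.2 gives $\Lambda\le\varepsilon^{-C_1}$ for small $\varepsilon$. Taking $\varepsilon=e^{-cn}$ with $c$ small proves (ii).

**Step 5.** We establish a general lower estimate.

From now on, $c$ denotes positive absolute constants. Let $n\ge\max\{8,m\}$, and put
$$\delta=1/n,\qquad q=e^{-16\delta},\qquad\nu=\sqrt{1-q^2}\ge n^{-1/2}.$$
Let $R_1,R_2$ be orthogonal copies of $\mathbb R^{2m}$. Fix $\delta$-admissible vectors $w=(a,b)\in L_{R_1}$ and $w^*=(a^*,b^*)\in L^*_{R_2}$.

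In $\mathcal H=\ell^2(\mathbb Z;R_1\oplus R_2)$, let $V_j$ be the finite-dimensional space of sequences supported in $[-n-5j,n+5j]$. Let $p$ now denote the scalar unit sequence with $p_j=\nu q^j$ for $j\ge0$ and $p_j=0$ for $j<0$. For finitely supported $x$, write $\hat x=\sum_jq^{-j}x_j$. Then $\widehat{Jx}=J(q)\hat x$ for every $J$ of finite width.

Suppose that, for each $i$, we are given $y_i\in V_0$ and a linear maximal monotone operator $\mathcal B_i$ on $\mathcal H$. Assume that its permitted resolvents have width at most $5$ and are self-adjoint if $k_i\ne1$. Assume also that $J_i=J_{\mathcal B_i}$ satisfies
$$J_i(q)(a_i+b_i)=a_i,\qquad J_i(q)^{\mathsf T}(a_i^*+b_i^*)=a_i^*.\tag{3.8}$$
Let $\mathcal G_i$ be the set of pairs in $V_n\times V_n$ of the form
$$(x,g)=(pa_i+\xi,\ pb_i+y_i+\eta),\qquad(\xi,\eta)\in\mathcal B_i.$$
Assume finally that
$$\tfrac12\langle\xi,\eta\rangle+\langle y_i,\xi\rangle\ge0\quad\text{on }\mathcal G_i.\tag{3.9}$$
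We claim that
$$E_n\ge\frac c{\sqrt n}\,\Big|\sum_i\Big(\nu q\,\big\langle a_i^*+b_i^*,J_i'(q)(a_i+b_i)\big\rangle+\langle a_i^*,\hat y_i\rangle\Big)\Big|.\tag{3.10}$$

*The instance.* By (3.9) and $\langle\xi,\eta\rangle\ge0$, the set $\mathcal G_i\cup\{(pa_i,pb_i)\}$ is monotone. If $k_i=1$, let $A_i$ be a maximal monotone extension of it.

If $k_i\ne1$, attach to each pair of $\mathcal G_i$ the value
$$\phi=\tfrac12\langle\xi,\eta\rangle+\langle pb_i+y_i,\xi\rangle,$$
and attach the value $0$ to $(pa_i,pb_i)$. Self-adjointness gives $\langle\xi,\eta'\rangle=\langle\xi',\eta\rangle$ on $\mathcal B_i$. Hence each difference $\phi'-\phi-\langle g,x'-x\rangle$ between two of these triples has one of the forms
$$\tfrac12\langle\xi'-\xi,\eta'-\eta\rangle,\qquad\tfrac12\langle\xi',\eta'\rangle+\langle y_i,\xi'\rangle,\qquad\tfrac12\langle\xi,\eta\rangle.$$
All three are nonnegative. The supremum $f_i$ of the affine functions $\phi+\langle g,\cdot-x\rangle$ is therefore proper, and $A_i=\partial f_i$ contains all the pairs. For every type, $(pa,pb)$ is a solution of (1.4) of norm at most $1$.

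*An invariant of the answers.* Put $d_i=pa_i-J_i\big(p(a_i+b_i)\big)$, and write $J_i(z)=\sum_lJ_{i,l}z^l$. By (3.8),
$$(d_i)_j=\nu\sum_lq^{j+l}\big(\mathbf 1_{j\ge0}-\mathbf 1_{j+l\ge0}\big)J_{i,l}(a_i+b_i).$$
Thus $d_i\in V_0$ and $\hat d_i=-\nu qJ_i'(q)(a_i+b_i)$. By linearity,
$$\mathcal B_i+(pa_i,pb_i+y_i)=\mathcal B_i+(d_i,y_i-d_i).$$
An evaluation of this affine operator at a point of $V_j$, $j<n$, returns a pair in $V_{j+1}\times V_{j+1}$. That pair belongs to $\mathcal G_i$, so it is also the answer of $A_i$.

Every pair of $\mathcal G_i$ equals $(d_i+J_ih,\ y_i-d_i+h-J_ih)$ with $h$ finitely supported. By the second identity in (3.8),
$$\langle a_i^*,\hat g\rangle-\langle b_i^*,\hat x\rangle=\langle a_i^*,\hat y_i\rangle-\langle a_i^*+b_i^*,\hat d_i\rangle\quad\text{on }\mathcal G_i.$$
Sum over $i$. The right side becomes the sum in (3.10). The left side becomes the inner product of $(x,g)$ with the sequence $\big(q^{-j}(-b^*,a^*)\big)_{|j|\le6n}$. This sequence is orthogonal to $L_{\mathcal H}$ and has norm at most $e^{96}\sqrt{12n+1}$. So every element of $\prod_i\mathcal G_i$ has residual at least the right side of (3.10).

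*Arbitrary methods.* Given a linear isometry $W:\mathcal H\to H$, transport $A_i$ to
$$\{(Wx+h,Wg):(x,g)\in A_i,\ h\perp W\mathcal H\}.$$
This preserves maximal monotonicity, the subdifferential property and the existence of a solution in the unit ball. The answer to a query $(h,r)$ is $(h-rWg,Wg)$, where $(x,g)$ is the answer of $A_i$ at $W^*h$.

We construct $W$ while the method runs. Define it arbitrarily on $V_0$. After the $j$th query $h_j$, extend it from $V_{j-1}$ to $V_j$, choosing the new directions orthogonal to $h_1,\dots,h_j$. At the end, extend it to $\mathcal H$ with the remaining directions orthogonal to all queries. This is possible because $H$ is infinite-dimensional.

Then $W^*h_j\in V_{j-1}$, and each answer depends only on the part of $W$ already chosen. The image of the output under $W^*$ lies in $\prod_i\mathcal G_i$. Applying $W^*$ does not increase the residual, so (3.10) follows.

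**Step 6.** We show that, for every index $l$,
$$E_n\ge c\sqrt{\sigma_l^\delta(w)\sigma_l^\delta(w^*)}.\tag{3.11}$$

We may assume that both factors are positive. By inverting $A_l$ if necessary, we may also assume $\|a_l^*\|\ge\|b_l^*\|$.

For each $i$, apply Lemma 2.5 to $(a_i,b_i)$ in $R_1$, and apply its transposed version to $(a_i^*,b_i^*)$ in $R_2$. Let $\mathcal B_i$ be the direct sum of the two operators. Then (3.8) holds. Since $J_i$ is block diagonal, the derivative terms in (3.10) vanish.

Put $y_i=0$ for $i\ne l$, so that (3.9) is automatic for these indices. Let $\mu^*$ be the constant of the second block of $\mathcal B_l$, and put
$$\tau=\tfrac12q^{12n+2}\sigma_l^\delta(w),\qquad y_l=\sqrt{\mu^*\tau/n}\ \mathbf 1_{[1,n]}\,\frac{a_l^*}{\|a_l^*\|}.$$

Consider a pair of $\mathcal G_l$, and split $\xi$ and $\eta$ into their two blocks. At the sites $j>6n$ we have $(\xi_1,\eta_1)=-(pa_l,pb_l)$. Property 3 of Lemma 2.5 therefore gives $\langle\xi_1,\eta_1\rangle\ge\tau$. It also gives
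$$\tfrac12\langle\xi_2,\eta_2\rangle+\langle y_l,\xi_2\rangle\ge-\frac{\|y_l\|^2}{2\mu^*}=-\frac\tau2.$$
Thus (3.9) holds. Finally,
$$\langle a_l^*,\hat y_l\rangle\ge\sqrt{n\mu^*\tau}\,\|a_l^*\|\ge\sqrt{n\tau\sigma_l^\delta(w^*)/2},$$
and (3.10) yields (3.11).

**Step 7.** We obtain the second term of (2.1) and conclude.

Put $X=\|a_l\|\|b_l^*\|$ and $Y=\|b_l\|\|a_l^*\|$. Take the direct sums of Step 6, now with all $y_i=0$. Choose unit vectors $e\in R_1$ and $e^*\in R_2$. Let $U(z)$ act on the plane with basis $(e,e^*)$, and as the identity on its orthogonal complement. By (2.6), $U$ is an orthogonal operator on $\mathcal H$. The matrix $U(q)$ fixes $R_1$ pointwise, and $U(q)^{\mathsf T}$ fixes $R_2$ pointwise.

Replace $\mathcal B_l$ by $U\mathcal B_lU^{-1}$. All hypotheses of Step 5 remain true. Differentiating the new symbol $\tilde J_l=UJ_lU^{-1}$ and using (3.8), we find
$$\begin{aligned}\big\langle a_l^*+b_l^*,\tilde J_l'(q)(a_l+b_l)\big\rangle&=\langle b_l^*,U'(q)a_l\rangle-\langle a_l^*,U'(q)b_l\rangle\\&=\frac2{1+q^2}\big(\langle b_l^*,e^*\rangle\langle a_l,e\rangle-\langle a_l^*,e^*\rangle\langle b_l,e\rangle\big).\end{aligned}$$
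Align $(e,e^*)$ with $(a_l,b_l^*)$ if $X\ge Y$, and with $(b_l,a_l^*)$ otherwise. Then (3.10) gives
$$E_n\ge c\,\delta\,|X-Y|.\tag{3.12}$$

Now choose $l,w,w^*$ attaining $\omega(\delta/2)$. These vectors are $\delta$-admissible. They satisfy $\sigma_l^\delta(w)\ge\sigma_l^{\delta/2}(w)+\delta\|a_l\|\|b_l\|$, and likewise for $w^*$. By (3.11),
$$E_n^2\ge c\big(\sigma_l^{\delta/2}(w)\sigma_l^{\delta/2}(w^*)+\delta^2XY\big).$$
Combining this with (3.12) and $X^2+Y^2=(X-Y)^2+2XY$, we obtain
$$E_n\ge c\,\omega\big(1/(2n)\big).$$
All the operators of types $2$ and $\infty$ that we constructed are subdifferentials. The theorem follows. □

**Corollary 3.2.** *In the setting of Theorem 3.1, the following hold for every $L$.*

*(i) Requiring operators with a free resolvent parameter to be subdifferentials does not change the optimal exponent.*

*(ii) If some types are changed from $1$ to $2$, the new exponent $\kappa'$ satisfies $\kappa\le\kappa'\le2\kappa$.*

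*(iii) Whether $E_n\to0$ does not depend on the types.*

*Proof.* Part (i) is the last assertion of the theorem. For (ii), comparison of the functions $\sigma_i$ shows that the new function $\tilde\omega$ satisfies $\omega(\delta^2)\le\tilde\omega(\delta)\le\omega(\delta)$. For (iii), compactness gives $\omega(\delta)\to\omega(0)$ as $\delta\to0$, and $\omega(0)$ does not involve the types. □

We now apply the theorem to the $K$-mapping (1.3), with $T_i=J_{A_i}$ and arbitrary weights $\lambda_i>0$. Its fixed point problem is (1.4), where $L$ is defined by
$$z_i=a_i+b_i,\qquad z_{i+1}=z_i-\lambda_ib_i,\qquad z_{N+1}=z_1.$$

Up to a constant, our normalization says that the cycle $(z_i)$ through some fixed point lies in the unit ball. Since the factors of $K$ are Lipschitz, an output with residual $\varepsilon$ gives $\|z_1-Kz_1\|=O(\varepsilon)$. Conversely, $N$ further evaluations turn any point $z$ into an output with residual $O(\|z-Kz\|)$. Thus $\kappa$ is also the optimal exponent for $\|z-Kz\|$. Put
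$$Z=\Big\{b\in\mathbb R^N:\sum_i\lambda_ib_i=0\Big\},\qquad\mathcal Q(b)=\sum_i\lambda_i(2-\lambda_i)b_i^2.$$

**Corollary 3.3.** *Consider this fixed point problem with $N\ge2$, and let $k=\min\{2,k_1,\dots,k_N\}$.*

*(i) If $\mathcal Q$ is positive definite on $Z$, in particular if all $\lambda_i<2$, then $\kappa=k$.*

*(ii) If $\mathcal Q$ is positive semidefinite on $Z$, then $\kappa\ge1$, with equality if $k=1$.*

*(iii) If $\mathcal Q$ takes a negative value on $Z$, then $\kappa=0$.*

*Proof.* For scalars $y_0,\dots,y_N$, put
$$a_i^*=y_{i-1}-(1-\lambda_i)y_i,\qquad b_i^*=y_i-y_{i-1}.\tag{3.13}$$
On $L$ we have $a_i^*b_i-b_i^*a_i=y_{i-1}z_i-y_iz_{i+1}$. The vectors (3.13) with $y_0=y_N$ correspond to the linear combinations of the equations of $L$, so they form $L^*$. After the $i$th pair is divided by $\lambda_i$, $L^*$ becomes the subspace of the reversed cycle. The estimates below therefore apply to $L^*$ as well.

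Summing $\|z_i\|^2-\|z_{i+1}\|^2$ around the cycle gives
$$2\sum_i\lambda_i\langle a_i,b_i\rangle+\mathcal Q(b)=0.\tag{3.14}$$
For admissible $w$, put $\eta=\delta\|b\|+\delta^k$. Then $\langle a_i,b_i\rangle\ge-2\eta$ for all $i$. If $\mathcal Q\ge0$ on $Z$, (3.14) implies
$$\mathcal Q(b)+\sum_i|\langle a_i,b_i\rangle|+\sum_i\sigma_i^\delta(w)=O(\eta).\tag{3.15}$$
Hence $\omega(\delta)$ is at most a constant times the largest value of $\eta$ for the two orientations of the cycle. This is always $O(\delta)$. If $\mathcal Q$ is positive definite and $k=2$, then (3.15) gives $\|b\|=O(\delta)$, so $\omega(\delta)=O(\delta^2)$.

For the lower estimates, take $y_i$ constant in (3.13). This gives an admissible vector of $L^*$ with $b^*=0$ and all $a_i^*\ne0$. The space $L$ contains such a vector too. Consequently,
$$\omega(\delta)\ge c\,\delta^{k_i}\ \text{ for all }i,\qquad\omega(\delta)\ge c\,\delta\|b\|\ \text{ for all admissible }w.\tag{3.16}$$
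This proves (ii), and (i) for $k=1$.

Let $w(x,b)$ be the element of $L$ with $z_1=x\in\mathbb R$ and $b\in Z$. We use the vectors
$$w(0,\epsilon h)\oplus w(1,b')\in L_{\mathbb R^2},\qquad h,b'\in Z,\tag{3.17}$$
scaled into the unit ball. Let $\pi_i=O(\epsilon^2)$ be the product $a_ib_i$ in the first summand.

For (i) with $k=2$, take $h\ne0$ and $b'=0$. The vector (3.17) is admissible when $\epsilon$ is a small multiple of $\delta$. So (3.16) gives $\omega(\delta)\ge c\delta^2$.

For (iii), take $\mathcal Q(h)<0$. By (3.14), $\sum_i\lambda_i\pi_i=c_0\epsilon^2\sum_i\lambda_i$ with $c_0>0$. Take $b_i'=c_0\epsilon^2-\pi_i$. Then $\langle a_i,b_i\rangle=c_0\epsilon^2+O(\epsilon^4)>0$ for all $i$, if $\epsilon$ is small. The same construction works for $L^*$, so $\omega(0)>0$. □

With the weights $(1,1)$, part (i) applies to the inclusion $0\in Bx+Fx$ of (1.1), for inverse strongly monotone $F$. Its exponent is $2$ if $F$ is a gradient and $B$ is a subdifferential or has a free parameter. Otherwise the exponent is $1$. We next treat the system (1.2).

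**Corollary 3.4.** *Let $F_1,F_2:H\to H$ be $\zeta_1$- and $\zeta_2$-inverse strongly monotone gradients of convex functions. Let each $B_i$ be either a subdifferential accessed through $J_{\mu_iB_i}$, or a maximal monotone operator with a free resolvent parameter. Put $\theta_i=\mu_i/\zeta_i$. Then the fixed point problem for $\Gamma$ has exponent*
$$\kappa=\begin{cases}2,&\theta_1+\theta_2<4,\\4/3,&\theta_1+\theta_2=4,\ \theta_1\ne\theta_2,\\1,&\theta_1=\theta_2=2,\\0,&\theta_1+\theta_2>4.\end{cases}$$
*If instead one of the four operators has type $1$, then $\kappa=1$ for $\theta_1+\theta_2\le4$, and $\kappa=0$ otherwise.*

*Proof.* By Lemma 2.1, $\Gamma$ is a $K$-mapping of four resolvents with weights $(\theta_2,1,\theta_1,1)$. On $Z$, put $d=\theta_2b_1+b_2=-\theta_1b_3-b_4$. Then
$$\mathcal Q(b)=2\theta_2\|b_1-d/2\|^2+2\theta_1\|b_3+d/2\|^2+\tfrac12(4-\theta_1-\theta_2)\|d\|^2.$$
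Corollary 3.3 settles every case except $k=2$ with $\theta_1+\theta_2=4$. In that case, put $s=1-\theta_2/2=\theta_1/2-1$. The kernel of $\mathcal Q$ on $Z$ is spanned by $h=(\tfrac12,s,-\tfrac12,s)$.

Suppose that $s=0$. The vector $w(\tfrac12,h)\oplus w(1,0)$ has $b\ne0$ and $\langle a_i,b_i\rangle=0$ for all $i$. By (3.16) and Corollary 3.3(ii), $\kappa=1$.

Suppose that $s\ne0$, and let $w$ be admissible. By (3.15), $b_i=h_id+O(\sqrt\eta)$. Since $a_4-a_2=d$,
$$\langle a_4,b_4\rangle-\langle a_2,b_2\rangle=s\|d\|^2+O(\sqrt\eta).$$
The left side is $O(\eta)$. It follows that
$$\|b\|^4=O(\eta)=O(\delta\|b\|+\delta^2),$$
so $\|b\|=O(\delta^{1/3})$ and $\eta=O(\delta^{4/3})$. The reversed cycle has the same form. Hence $\omega(\delta)=O(\delta^{4/3})$.

Conversely, use (3.17) with this $h$ and with $b'=-\pi$, which lies in $Z$ by (3.14). For every $i$ we have $\langle a_i,b_i\rangle=O(\epsilon^4)$. We also have $\|a_i\|\|b_i\|\ge c\epsilon$, because $h_i\ne0$. The scaled vector is therefore admissible when $\epsilon$ is a small multiple of $\delta^{1/3}$. By (3.16), $\omega(\delta)\ge c\delta^{4/3}$. □

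**Corollary 3.5.** *Consider the common fixed point problem for two or more $K$-mappings of independent resolvents, of any lengths $N\ge1$. Suppose that each of their forms $\mathcal Q$ is positive definite on its space $Z$. Then $\kappa=1/2$ if some operator has type $1$, and $\kappa=1$ otherwise.*

*Proof.* Here $L$ consists of cycles with a common initial point $z_1$. Let $k$ be the minimum of $2$ and all the types. Applying (3.15) to each cycle gives $\sigma_i^\delta(w)=O(\delta^k)$ for admissible $w\in L_{\ell^2}$. Thus $\omega(\delta)^2=O(\delta^k)$.

On the $l$th cycle, use (3.13) with $y_i=c_l(1+\epsilon)^i$ and $\epsilon>0$ small. Since there are at least two cycles, we can choose all $c_l\ne0$ so that the differences $y_0-y_N$ sum to zero. This gives an element of $L^*$ with $a_i^*b_i^*>0$ for every index. Pair it with a nonzero element of $L$ having $b=0$. Then (2.1) gives $\omega(\delta)^2\ge c(\delta^{k_i}+\delta^2)$ for every $i$. Hence $\kappa=k/2$. □

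A nonexpansive mapping $T$ has the same fixed points as the resolvent $(I+T)/2$. So Corollary 3.5 covers the common solution problem of [1], in inclusion form and with mappings defined on all of $H$. Its exponent is $1/2$ for general data, and $1$ when all the data are gradients, subdifferentials and proximal mappings.

**Example 3.6.** (a) Let $m=1$ and $L=\{b=0\}$. Then $L^*=L$ and $\omega(\delta)=\delta^{k_1}$. Types $1$ and $2$ give the exponents of Halpern's iteration and of accelerated convex minimization. In these classical cases, the logarithm in Theorem 3.1 is known to be unnecessary [6, 11]. We have not removed it in general.

(b) Let $m=2$, $k_1=k_2=\infty$ and $L=\{b_1=0,\ b_2=a_1\}$. The problem is to find a zero of $A_1$ in the range of $A_2$. Here $L^*=\{b_2^*=0,\ b_1^*=a_2^*\}$, so the products $\sigma_i^\delta(w)\sigma_i^\delta(w^*)$ vanish identically. Nevertheless $\kappa=1$, as one sees by taking $a_2=a_1^*=0$ and $a_1=b_1^*=1/\sqrt2$. Thus the second term of (2.1) cannot be omitted.
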